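# The Dimension-Free Regret of Perturbed-History Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

LinPHE explores a stochastic linear bandit by fitting ridge regression to its rewards and to i.i.d. Bernoulli pseudo-rewards. Its regret bound depends on the number of features $d$. We ask whether $d$ can be replaced by an *effective dimension* $\gamma$, as it can for LinUCB. The answer is no. We construct arms with $\gamma = O(\log n)$ on which LinPHE has $\tilde\Omega(n^{3/5})$ regret in $n$ rounds, for *every* perturbation scale, regularization parameter, and initialization. With centered pseudo-rewards, we prove an upper bound with the same exponent. The obstacle is the constant regularizer. When the regularizer grows linearly in time, the regret drops to $\tilde O(\gamma\sqrt{n\min\{\gamma,\log K\}})$, where $K$ is the number of arms. This recovers the effective-dimension guarantee of Thompson sampling without sampling from a prior.

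## 1 INTRODUCTION

In a *stochastic linear bandit*, an agent repeatedly pulls *arms* whose mean rewards are linear in known features. Rich models have many features, and most of them are weak. The regret of *optimistic* algorithms is then governed by an *effective dimension* [2, 3]. The same is true for *Thompson sampling (TS)*, up to a factor that depends on the number of arms [4, 5].

*Perturbed-history exploration (PHE)* is a simpler design. Its linear version, LinPHE, is due to Kveton, Szepesvári, Ghavamzadeh, and Boutilier [1]. It adds random pseudo-rewards to the data, calls an ordinary ridge solver, and acts greedily. Only the data are randomized. To make up for this, LinPHE first pulls a basis of $\mathbb R^d$, and its analysis sets the regularizer below the smallest eigenvalue of the resulting Gram matrix. The stated regret bound is $\tilde O(d\sqrt n)$, where a factor $\sqrt{\log K}$ is hidden.

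PHE is meant for complex models, where this bound is vacuous. One may hope that a better initialization, or a tiny regularizer, removes the dependence on $d$. We show that neither does, and identify a change that does.

We prove three results. First, on arms of logarithmic effective dimension, every tuning of LinPHE has regret $\tilde\Omega(n^{3/5})$, while LinUCB has regret $\tilde O(\sqrt n)$. The key step shows that a small regularizer makes LinPHE amplify features that are too weak to matter, however it is initialized. Second, the exponent $3/5$ is attained. Finally, a regularizer that grows linearly in time gives $\sqrt n$ regret, with a bound that is free of $d$, of $K$, and of any smallest eigenvalue.

## 2 SETTING

We write $[n]=\{1,\dots,n\}$, $\|x\|$ for the Euclidean norm, and $\|x\|_M=\sqrt{x^\top Mx}$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log n$ only.

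Arm $i\in[K]$ has a *feature vector* $x_i\in\mathbb R^d$. As in [1], its last entry is a *bias term* equal to $1$. Its rewards are i.i.d., lie in $[0,1]$, and have mean $x_i^\top\theta_*$, where $\|\theta_*\|\le1$. We identify arms with their feature vectors and fix an optimal arm $x_*$, which need not be unique. In round $t$, the agent pulls $X_t$ and observes $Y_t$. For a horizon $n\ge6$, the *expected regret* is
$$R(n)=\sum_{t=1}^n\mathbb E[\Delta_t],\qquad \Delta_t=(x_*-X_t)^\top\theta_*.$$

The *effective dimension* of the arms is
$$\gamma=\max_\pi\ \log\det\Big(I+n\sum_{i=1}^K\pi_ix_ix_i^\top\Big),$$
where $\pi$ ranges over distributions on $[K]$. Up to a factor of two, this is the convex relaxation of the maximum information gain [3]. For arms of bounded norm, $\gamma=O(d\log n)$. The bias term gives $\gamma\ge\log(1+n)$.

## 3 PERTURBED-HISTORY EXPLORATION

Let $V_t=\sum_{\ell<t}X_\ell X_\ell^\top$ and $G_t=V_t+\lambda_tI$. We study the following family.

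> **Algorithm 1.** LinPHE with general initialization and regularization.
>
> **Inputs:** an integer scale $a\ge1$, regularizers $\lambda_t>0$, an offset $b\in\{a/2,0\}$, and a list of $m\ge0$ arms.
>
> In rounds $t\le m$, pull the listed arms. In each round $t>m$:
> 1. Draw fresh i.i.d. $Z_{j,\ell}\sim\mathrm{Ber}(1/2)$ and set $\zeta_\ell=\sum_{j=1}^a(Z_{j,\ell}-1/2)$ for $\ell<t$.
> 2. Compute $\tilde\theta_t=G_t^{-1}\sum_{\ell<t}X_\ell(Y_\ell+b+\zeta_\ell)$.
> 3. Pull an arm that maximizes $x_i^\top\tilde\theta_t$, with any tie-breaking rule.

The algorithm of [1] has $b=a/2$, a constant $\lambda_t$, and a basis as its list. It also divides $\tilde\theta_t$ by $a+1$, which does not affect the pulled arm. We call $b=0$ the *centered* variant. Centering keeps the mean of the pseudo-rewards out of the regularized parameter. Our lower bound covers both variants, and our upper bounds are for the centered one. All inputs may depend on the arms and on $n$.

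### 3.1 Informal Justification

This subsection gives intuition only. Take $b=0$ and a constant $\lambda$, and let $\kappa=\lambda/\sqrt a$. Along an eigenvector of $V_t$ with eigenvalue $s$, the ridge bias can be $\lambda/(s+\lambda)$, and the perturbation is of order $\sqrt{as}/(s+\lambda)$. So the perturbation offsets the bias only if $s\gtrsim\kappa^2$. After $m$ forced pulls, a feature of size below $\kappa/\sqrt m$ can be ignored forever.

This suggests a small $\kappa$. But suppose that the arms also have many *tail* features, of total norm $n^{-1/2}$. They affect the cumulative reward by only $\sqrt n$. If the pulls spread over many tail directions, the tail of $\tilde\theta_t$ reaches norm $1/\kappa$, and an arm aligned with it is overestimated by $1/(\kappa\sqrt n)$. The three costs add up to
$$m+n\kappa/\sqrt m+\sqrt n/\kappa\ \gtrsim\ n^{3/5}.$$

The difficulty is to prove that the pulls *must* spread. The estimate lies in the span of the pulled arms, so a careful initialization could try to avoid the tail. Our construction uses the randomness of LinPHE to seed new tail directions, which then grow exponentially.

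The ridge bias does its harm early, and the tail does its harm late. This is why a growing regularizer helps.

## 4 ANALYSIS

Section 4.1 collects notation and standard tools. We prove the lower bound in Section 4.2 and the upper bounds in Section 4.3. All lemmas are proved in Appendix A.

### 4.1 Notation

Let $\mathbb P_t$ and $\mathbb E_t$ condition on the past at the start of round $t$. We write $\tilde\theta_t=\bar\theta_t+\xi_t$, where $\xi_t=G_t^{-1}\sum_{\ell<t}X_\ell\zeta_\ell$. Given the past, $\bar\theta_t$ is fixed, and $\xi_t$ is symmetric with covariance $\frac a4G_t^{-1}V_tG_t^{-1}$. We use four known facts. Below, $\epsilon_i$ are independent uniform signs.

**(F1) Hoeffding.** For fixed weights $\omega$ and $c>0$, we have $\mathbb P(\sum_\ell\omega_\ell\zeta_\ell>c\|\omega\|)\le e^{-2c^2/a}$.

**(F2) Paley–Zygmund.** Let $S=y_0+\sum_i\epsilon_iy_i$ for fixed vectors $y_i$ in an inner product space. Then $\mathbb E\|S\|^4\le3(\mathbb E\|S\|^2)^2$, and hence $\mathbb P(\|S\|^2\ge\mathbb E\|S\|^2/4)\ge3/16$.

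**(F3) Erdős [6].** If at least $k$ of the real numbers $y_i$ satisfy $|y_i|\ge\tau$, then $\sum_i\epsilon_iy_i$ lies in any given open interval of length $2\tau$ with probability at most $k^{-1/2}$.

**(F4) Theorem 1 of [2].** Let $X_\ell$ be predictable, $\nu_\ell$ be conditionally $\varsigma$-sub-Gaussian, and $\lambda_t$ be deterministic. Then, with probability at least $1-n^{-2}$,
$$\Big\|\sum_{\ell<t}X_\ell\nu_\ell\Big\|_{G_t^{-1}}^2\le\varsigma^2\big(\log\det(I+V_t/\lambda_t)+4\log n\big).$$

### 4.2 Regret Lower Bound

**Theorem 1.** *There is a universal $n_0$ such that, for all $n\ge n_0$ and $r\in[1,n^{1/4}]$, some finite arm set with $\max_i\|x_i\|\le3$ and $\gamma\le8\log n$ has the following property. For any inputs of Algorithm 1 with $\max_t\lambda_t\le r\min_t\lambda_t$, there is an instance on these arms where*
$$R(n)\ \ge\ \frac{n^{3/5}\,r^{-2/5}}{1024\log^2n}.$$

The case $r=1$ covers every tuning of LinPHE. The arms are fixed before the inputs are chosen. The general case shows that $\tilde O(\sqrt n)$ regret requires the regularizer to vary by a factor of $n^{1/4-o(1)}$.

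In the rest of the lower bound proof, $n$ exceeds a large universal constant, and each reward equals its mean. Table 1 lists our constants. The claimed bound is $\varepsilon n/1024$.

| Constant | Value | Constant | Value |
|---|---|---|---|
| $D$ | $n^{1/10}r^{-2/5}\in[1,n^{1/10}]$ | $N$ | $\lceil n^{4/5}\rceil$ |
| $\varepsilon$ | $D/(\sqrt n\log^2n)$ | $\delta$ | $n^{-1/2}$ |
| $m_0$ | $\lceil D\sqrt n\rceil$ | $\eta$ | $\delta/N^2$ |
| $\bar\kappa$ | $1/(D\log n)$ | $B$ | $1+b$ |

*Table 1: Constants in the lower bound.*

**The arms.** Let $d=N+7$. There are seven *head* coordinates: $p_1,p_2,u_1,u_2,v,w$, and the bias coordinate $d$. Their unit vectors are $e_{p_1},\dots,e_d$. The other $N$ coordinates form the *tail* $z$, with unit vectors $f_1,\dots,f_N$. We write $\theta_u\in\mathbb R^2$ and $\theta_z\in\mathbb R^N$ for the blocks of a vector $\theta$.

Let $q_j=\cos(\pi j/N)e_{u_1}+\sin(\pi j/N)e_{u_2}$. Let $\mathcal N=-\mathcal N$ be a finite set of unit tail vectors such that every unit tail vector is within distance $1/(4N^2)$ of $\mathcal N$. Define
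$$C=\{\pm(q_j+\eta f_j)+\delta\beta:\ j\in[N],\ \beta\in\mathcal N\},\qquad x_0=e_v+e_d.$$
There are four kinds of arms:

- one *hidden arm* $x_0-\varepsilon e_v$;
- two *probes* $P_i=x_0+e_{p_i}+e_{u_i}$, for $i\in\{1,2\}$;
- the *inner arms* $x_0+c$, for $c\in C$;
- the *outer arms* $x_0+2c+\varepsilon e_w$, for $c\in C$.

Every arm has squared norm at most $7$, and its tail has squared norm at most $5/n$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Thus $\gamma\le7\log(1+n)+5\le8\log n$.

Let $\kappa_t=\lambda_tB/\sqrt a$. We call round $t$ *ready* if $t>n/2$ and both probes were pulled before it. The first lemma deals with the initialization.

**Lemma 2 (Initialization).** *Suppose that $R(n)<m_0/2$ in all instances on these arms. Then $m\le m_0$. Moreover, if $\|\theta_*\|\le1/2$ and all means are in $[0,1/4]$, the expected number of ready rounds is at least $n/4$.*

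The next three lemmas assume $m\le m_0$. Each excludes one range of tunings.

**Lemma 3 (Large regularizer).** *Let $a\le D^2B^2$, and $\kappa_t\ge\bar\kappa/r$ for all $t$. Then $R(n)\ge\varepsilon n/8$ for $\theta_*=\frac34e_d-\frac14e_v$.*

**Lemma 4 (Large scale).** *Let $a\ge D^2$. Suppose that $b=0$, or that $\kappa_t\le\bar\kappa$ for all $t$. Then, for $\theta_*=\varepsilon e_{p_1}$, every ready round has $\mathbb E_t[\Delta_t]\ge3\varepsilon/32$.*

We call a ready round *quiet* if an inner arm is pulled with conditional probability at least $31/32$. The next lemma is the core of the lower bound.

**Lemma 5 (Small regularizer).** *Let $a\le D^2$, and $\kappa_t\le\bar\kappa$ for all $t$. Then, for $\theta_*=\frac14(e_v-e_w-e_{p_1}-e_{p_2})$, the expected number of quiet rounds is at most $n/8$.*

*Proof of Theorem 1.* Since $m_0\ge\varepsilon n$, we may assume that the conclusions of Lemma 2 hold. They apply to the instances in Lemmas 4 and 5.

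Under the conditions of Lemma 4, we get $R(n)\ge3\varepsilon n/128$. In the instance of Lemma 5, the inner arms are optimal and all other gaps are at least $\varepsilon/4$. Under the conditions of that lemma, at least $n/8$ rounds are ready but not quiet, in expectation. Each has $\mathbb E_t[\Delta_t]\ge\varepsilon/128$, so $R(n)\ge\varepsilon n/1024$.

It remains to check that some lemma always applies. If all $\kappa_t\le\bar\kappa$, then Lemma 4 or 5 applies. Otherwise all $\kappa_t\ge\bar\kappa/r$, and Lemma 3 applies unless $a>D^2B^2$. In that last case $b=0$, because $(1+a/2)^2\ge a$. So Lemma 4 applies. ∎

### 4.3 Regret Upper Bounds

In this section, $b=0$ and the list is the standard *greedy design*,
$$X_t\in\arg\max_{x_i}\|x_i\|_{(V_t+(m/n)I)^{-1}},\qquad t\le m.$$
It does not depend on the rewards. Our first bound shows that the exponent in Theorem 1 is exact for $r=1$.

**Theorem 6.** *Let $\lambda_t=1$, $a=\lceil512\gamma n^{1/5}\rceil$, and $m=\lceil2\gamma n^{3/5}\rceil$. Then $R(n)=O(\gamma^{3/2}n^{3/5}\sqrt{\log n})$ in every instance.*

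Our second bound shows that a growing regularizer removes the obstacle. Let $\iota=\min\{\gamma,\log(Kn)\}$.

**Theorem 7.** *Let $\lambda_t=t/n$, $a=\lceil128\gamma\log n\rceil$, and $m=\lceil2\gamma\rceil$. Then $R(n)=O(\gamma\sqrt{\iota n}\,\log n)$ in every instance.*

On the arms of Theorem 1, this is $O(\sqrt n\log^{5/2}n)$. The schedule amounts to a fixed weight decay on the *average* loss. The algorithm uses only inner products of arms, so it can be run with kernel ridge regression.

Both theorems are trivial if $m\ge n$, so let $m<n$. Define
$$\phi_t=\|X_t\|_{G_t^{-1}},\qquad\psi_t=\|x_*\|_{G_t^{-1}},\qquad\sigma_t=\|G_t^{-1}x_*\|_{V_t}\le\psi_t.$$
The perturbation of the optimal arm has variance $a\sigma_t^2/4$. The analysis in [1] needs $\sigma_t$ to be comparable to $\psi_t$ in every round, which is the reason for its basis and its small regularizer. We do not need this.

Let $c_1=2\sqrt\gamma$, $c_2=\sqrt{2a\iota}$, and $c_3=c_1+c_2$. The next two lemmas hold for the inputs of either theorem.

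**Lemma 8 (Design).** *Every arm satisfies $\|x_i\|^2_{(V_{m+1}+(m/n)I)^{-1}}\le2\gamma/m$. Moreover, $\phi_t,\psi_t\le1$ for $t>m$, and $\sum_{t=m+1}^n\phi_t^2\le4\gamma\log n$.*

**Lemma 9 (One round).** *For any $t>m$,*
$$\mathbb E[\Delta_t]\le c_3\mathbb E[\phi_t]+c_1\mathbb E[\psi_t]+2n^{-2},\tag{1}$$
$$\mathbb E[\sigma_t^2]\le\frac{512c_3^2}{a}\mathbb E[\phi_t^2]+\frac{32c_1^2}{a}\mathbb E[\psi_t^2]+n^{-2}.\tag{2}$$

The last lemma explains the linear schedule. The normalized uncertainty about the optimal arm can increase only while that arm is being perturbed.

**Lemma 10 (Width recursion).** *If $\lambda_t=t/n$, then $(t+1)\psi_{t+1}^2\le t\psi_t^2+\sigma_t^2$.*

*Proof of Theorem 6.* Let $\nu=n^{-1/5}$. By separating $s\ge\nu$ from $s<\nu$, we get for all $s\ge0$ that
$$\frac1{s+1}\le\frac2\nu\cdot\frac s{(s+1)^2}+\frac{2\max\{\nu,m/n\}}{s+m/n}.$$
We apply this to the eigenvalues of $V_t$. Since $V_t\succeq V_{m+1}$, Lemma 8 gives $\psi_t^2\le2\sigma_t^2/\nu+6\gamma n^{-4/5}$. Now we insert (2), use $a\nu\ge128c_1^2$, and rearrange to obtain
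$$c_1^2\,\mathbb E[\psi_t^2]\le16c_3^2\,\mathbb E[\phi_t^2]+64\gamma^2n^{-4/5}.$$
By (1), the Cauchy–Schwarz inequality, and Lemma 8,
$$R(n)\le m+5c_3\sqrt{4\gamma n\log n}+8\gamma n^{3/5}+1.$$
Finally, $c_3=O(\gamma n^{1/10})$. ∎

*Proof of Theorem 7.* Let $U_t=t\,\mathbb E[\psi_t^2]$. Our choice of $a$ gives $32c_1^2/a\le1/\log n$ and $c_3^2/a\le5\iota$. By Lemma 10 and (2),
$$U_{t+1}\le\Big(1+\frac1{t\log n}\Big)U_t+2560\,\iota\,\mathbb E[\phi_t^2]+n^{-2}.$$
The product of the factors in parentheses over $2\le t\le n$ is at most $e$, and $U_{m+1}\le m+1$. Thus $\max_tU_t=O(\iota\gamma\log n)$ by Lemma 8. Since $\mathbb E[\psi_t]\le\sqrt{U_t/t}$, summing (1) yields
$$R(n)\le m+c_3\sqrt{4\gamma n\log n}+2c_1\sqrt{n\max_tU_t}+1=O(\gamma\sqrt{\iota n}\,\log n).\qquad∎$$

## 5 RELATED WORK

The closest work after [1] is that of Jia et al. [7], who perturb only the rewards in a neural bandit and bound the regret by an effective dimension. Their algorithm first pulls all $K$ arms. Their bound has an additive $K$, and a factor that diverges as the smallest eigenvalue of the initial kernel matrix vanishes. In linear models, Theorem 1 shows that no constant regularizer gives a $\sqrt n$ bound in terms of $\gamma$ alone. Theorem 7 gives such a bound. We know of no earlier one for exploration by reward noise alone.

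Other randomized methods also perturb the regularizer, which amounts to sampling from a prior. Osband et al. [8] argued that perturbing the data is insufficient without such a prior. The later analyses of PHE by Janz et al. [9] and Lee and Oh [10] include one, and the latter obtain $\tilde O(d^{3/2}\sqrt n)$ regret for any $K$. The effective-dimension bounds for TS have the form $\tilde O(\gamma\sqrt{n\log K})$ [4, 5], with a discretization for continuous domains. Theorem 7 matches them and caps $\log K$ at $\gamma$. We do not claim an optimal dependence on $\gamma$. In finite dimension, a different randomized scheme attains $\tilde O(d\sqrt n)$ [11].

The lower bounds for linear TS in [12, 13] concern variance inflation and the dependence on $d$. Ours changes the exponent of $n$ at logarithmic $\gamma$. Janz et al. [14] show that a small ensemble can remain in the span of its initialization. Lemma 5 must exclude this kind of confinement. Xu [15] uses many weak features to mislead a particular calibration of LinUCB.

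Several of our tools are borrowed. Regularization proportional to the sample size appears in the elimination algorithm of Camilleri et al. [16], and adaptive regularization in Durand et al. [17]. Vakili et al. [18] analyze the greedy design, and split the posterior variance into a noise part, our $\sigma_t^2$, and a bias part. Lemma 9 builds on the standard comparison between perturbed values of the pulled and optimal arms [1, 19, 20]. Abeille et al. [21] analyze randomized exploration without optimism by another method, on smooth and strongly convex arm sets.

## 6 CONCLUSIONS

With a constant regularizer, the best dimension-free regret exponent of LinPHE is $3/5$. With a linearly growing regularizer, it is $1/2$. So perturbing the history is enough, provided that the regularizer keeps pace with the data.

Our results have three limitations. First, the hard arm set depends on $n$ and has exponentially many arms, and our $n_0$ is very large. We do not know the exponent for polynomially many arms. Second, Theorem 1 requires the regularizer to vary by about $n^{1/4}$, while Theorem 7 varies it by about $n$. The least sufficient variation is open. Finally, the lower bound does not cover perturbation scales that change over time.

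## A PROOFS

We drop the subscript $t$ when the round is fixed.

### A.1 Proof of Lemma 2

Suppose that $m>m_0$. Some probe $P_i$ fills at most half of the first $m_0$ entries of the list. Then $R(n)\ge m_0/2$ for $\theta_*=e_{p_i}$, a contradiction.

Now take $\theta_*$ as in the claim. Suppose that, with probability at least $1/4$, some fixed probe $P_i$ is not pulled in the first $\lfloor n/2\rfloor$ rounds. Replace $\theta_*$ by $\theta_*+e_{p_i}/2$. This changes only the reward of $P_i$, so the probability of that event is unchanged. All other arms now have gaps of at least $1/4$. Thus $R(n)\ge\lfloor n/2\rfloor/16\ge m_0/2$, a contradiction. Therefore, with probability at least $1/2$, all rounds $t>n/2$ are ready. ∎

### A.2 Proof of Lemma 3

The hidden arm has mean $1/2+\varepsilon/4$, and all other arms have mean $1/2$. Fix a round $t>m_0$ and let $T=t-1$. Let $H$ be the set of earlier rounds in which the hidden arm was pulled, and suppose that $|H|\le m_0$. Define
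$$y_\ell=Y_\ell+b+\zeta_\ell,\qquad\bar y=\frac1T\sum_{\ell<t}y_\ell,\qquad S=\sum_{\ell\in H}(y_\ell-\bar y).$$
The weights of the $y_\ell$ in $S$ sum to zero and have squared norm at most $|H|$. Also $\varepsilon\sqrt{m_0}\le\sqrt2\,\bar\kappa/(r\log n)\le1$ by Table 1. So by (F1), with conditional probability at least $1-2n^{-2}$,
$$\bar y\ge\frac B2-\sqrt{\frac{a\log n}{m_0}}\ge\frac B4,\qquad\varepsilon S\le\varepsilon^2m_0+\varepsilon\sqrt{am_0\log n}\le\frac{3\sqrt a\,\bar\kappa}{r\sqrt{\log n}}.\tag{3}$$

We show that the hidden arm is not pulled when (3) holds. Suppose that it is, and let $\hat y$ be its fitted value under $\tilde\theta$. Since $x_0$ is the midpoint of two inner arms, $\hat y\ge x_0^\top\tilde\theta$. Hence $\tilde\theta_v\le0$ and $\hat y\le\tilde\theta_d$.

The normal equations are $\lambda\tilde\theta=\sum_\ell X_\ell(y_\ell-X_\ell^\top\tilde\theta)$. Let $\rho=\sum_\ell(y_\ell-X_\ell^\top\tilde\theta)$. The bias coordinate gives $\rho=\lambda\tilde\theta_d$. Since $\hat y$ is the largest fitted value,
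$$\rho\ge T(\bar y-\hat y)\ge T(\bar y-\rho/\lambda),\qquad\text{so}\qquad\rho\ge\frac{\lambda T}{\lambda+T}\,\bar y\ge\frac{B\min\{\lambda,T\}}8.$$
Coordinate $v$ gives
$$0\ge\lambda\tilde\theta_v=\rho-\varepsilon S-\varepsilon|H|(\bar y-\hat y)\ge(1-\varepsilon)\rho-\varepsilon S.$$
By assumption, $B\lambda\ge\sqrt a\,\bar\kappa/r$ and $BT\ge m_0\sqrt a/D\ge\sqrt a$. Hence $\varepsilon S\ge\rho/2\ge\sqrt a\,\bar\kappa/(16r)$, which contradicts (3).

Now take a union bound over the first round after $m_0$ in which the hidden arm is pulled. With probability at least $1-2/n$, there is no such round. Thus $R(n)\ge(1-2/n)(n-m_0)\varepsilon/4\ge\varepsilon n/8$. ∎

### A.3 Proof of Lemma 4

Fix a ready round. Let $x=P_1-P_2$, $g=G^{-1}x$, and $\omega_\ell=X_\ell^\top g$. We have $\omega\ne0$. Otherwise $x=\lambda g$ would be orthogonal to all pulled arms, while $P_1^\top x=2$. Next,
$$x^\top\bar\theta=\sum_\ell\omega_\ell(Y_\ell+b)\le\varepsilon\sqrt n\,\|\omega\|+b\Big|\sum_\ell\omega_\ell\Big|.\tag{4}$$
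The first term is at most $\sqrt a\|\omega\|/\log^2n$.

Suppose that $b=a/2$. Then $\lambda\le\kappa_t\le1/\log n$. Let $T_i\ge1$ be the number of pulls of $P_i$, $T=\min\{T_1,T_2\}$, and $g'=G^{-1}e_d$. Since $x_d=0$,
$$\sum_\ell\omega_\ell=e_d^\top Vg=e_d^\top(x-\lambda g)=-\lambda x^\top g'.$$
Row $p_i$ of $Gg'=e_d$ reads $T_iP_i^\top g'+\lambda g'_{p_i}=0$, and $\lambda\|g'\|\le1$. Hence $|\sum_\ell\omega_\ell|\le2\lambda/T$.

Row $p_i$ of $Gg=x$ reads $T_iP_i^\top g+\lambda g_{p_i}=\pm1$. Both probes were pulled, so $\|x\|_{G^{-1}}\le2$ and $\lambda\|g\|\le2\sqrt\lambda\le1/2$. Hence $\|\omega\|\ge1/(2T)$. The second term in (4) is thus at most $4\lambda B\|\omega\|\le4\sqrt a\|\omega\|/\log n$.

For either offset, we get $x^\top\bar\theta<\sqrt a\|\omega\|/4$. By (F2) and symmetry, $x^\top\xi\le-\sqrt a\|\omega\|/4$ with probability at least $3/32$. On that event $P_1$ is not pulled, and the regret is $\varepsilon$. ∎

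### A.4 Proof of Lemma 5

Let $M=4\varepsilon B$. Since $B\le2a$ and $a\le D^2\le n^{1/5}$, the assumptions give
$$\lambda_t\le1,\qquad B/\sqrt a\le2D,\qquad M\le8n^{-1/5}/\log^2n,\qquad4M/\sqrt a\le n^{-3/10}.\tag{5}$$
Let $z_t$ be the tail of $X_t$ and $W_t=\sum_{\ell<t}z_\ell z_\ell^\top$. Note that $\operatorname{tr}W_t\le5$. Define
$$k_0=n^{1/4},\quad\alpha=\frac{k_0\log^3n}n,\quad\mu=\frac{\eta^2}\alpha,\quad A_t=(W_t+\mu I)^{-1},\quad k_t=\operatorname{tr}(W_tA_t).$$
The number $k_t\le N$ is a soft count of the tail directions seen so far. In Steps 1–4, we prove that every quiet round satisfies
$$\mathbb P_t\Big(\|z_t\|_{A_t}^2\ge\frac{\max\{k_t,k_0\}\log^3n}{9n}\Big)\ge\frac1{16}.\tag{6}$$
In Step 5, we show that this cannot happen often.

**Step 1: The estimate is small in a quiet round.** Let $h(\theta)=\max_{c\in C}c^\top\theta$. Then
$$h(\theta)=\max_j|(q_j+\eta f_j)^\top\theta|+\delta\max_{\beta\in\mathcal N}\beta^\top\theta\ \ge\ \tfrac12(\|\theta_u\|+\delta\|\theta_z\|).$$
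If an inner arm is a maximizer under $\theta$, comparison with the outer arms gives $h(\theta)\le-\varepsilon\theta_w$. By the symmetry of $\xi$, with probability at least $15/16$ an inner arm is pulled and an inner arm is also a maximizer under $\bar\theta-\xi$. Adding the two inequalities gives
$$h(\bar\theta+\xi)+h(\bar\theta-\xi)\le-2\varepsilon\bar\theta_w\le2\varepsilon B.$$
The last step holds because $\bar\theta=G^{-1}V(\theta_*+be_d)$ has norm at most $B$. So the event
$$F=\{\text{an inner arm is pulled, and }\|\tilde\theta_u\|+\delta\|\tilde\theta_z\|\le M\}$$
has $\mathbb P_t(F)\ge15/16$. On $F$, let $j_t$ and $\beta_t$ be the index and net point of the pulled arm. They attain the two maxima in $h(\tilde\theta)$.

**Step 2: The index is spread out.** We claim that
$$\mathbb P_t(F,\ j_t=j)\le40n^{-3/10}\quad\text{for all }j\in[N].\tag{7}$$
Let $y$ be a unit vector in the $(u_1,u_2)$-plane that is orthogonal to $q_j$. On the event in (7),
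$$|q_j^\top\tilde\theta|\ge\cos\big(\tfrac\pi{2N}\big)\|\tilde\theta_u\|-2\eta\|\tilde\theta_z\|\ge\|\tilde\theta_u\|-4M/N^2.$$
Hence $(y^\top\tilde\theta)^2=\|\tilde\theta_u\|^2-(q_j^\top\tilde\theta)^2\le8M^2/N^2$. By (5), this implies $|y^\top\tilde\theta|<1/(80n)$.

Write $y^\top\xi=\sum_\ell\omega_\ell\zeta_\ell$, where $\omega_\ell=X_\ell^\top G^{-1}y$. The event in (F2) for $y^\top\tilde\theta$ intersects $F$. Therefore $a\|\omega\|^2/4\le\mathbb E_t[(y^\top\tilde\theta)^2]\le4M^2$, and $\|\omega\|\le n^{-3/10}$ by (5).

On the other hand, some probe has $(P_i^\top y)^2\ge1/2$, and $G\succeq P_iP_i^\top+\lambda I$. By the Sherman–Morrison formula,
$$\sum_\ell\omega_\ell X_\ell^\top y=1-\lambda y^\top G^{-1}y\ge\frac{(P_i^\top y)^2}{\lambda+4}\ge\frac1{10}.$$
Since $|X_\ell^\top y|\le2$, we get $\sum_\ell|\omega_\ell|\ge1/20$. Let $k$ be the number of weights with $|\omega_\ell|\ge1/(40n)$. These weights contribute at least $1/40$ to that sum, so $\sqrt k\|\omega\|\ge1/40$. Now (F3) with $\tau=1/(80n)$ proves (7).

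**Step 3: New directions are seeded.** If $W=0$, then $k_t=0$, and $\|z_t\|_A^2\ge(\delta-\eta)^2/\mu\ge\alpha$ on $F$. So (6) holds.

Let $W\ne0$ from now on, and $Q=\mathbb E_t\|\tilde\theta_z\|_A^2$. The covariance of $\xi$ dominates a positive multiple of $V$, so $Q>0$. By (F2), the event $F'=F\cap\{\|\tilde\theta_z\|_A^2\ge Q/4\}$ has probability at least $1/8$. On $F'$, let $\hat z=\delta\tilde\theta_z/\|\tilde\theta_z\|$. Since $\beta_t$ is a nearest net point to $\hat z/\delta$,
$$z_t=\hat z\pm\eta f_{j_t}+\mathrm{err},\qquad\|\mathrm{err}\|_A\le\frac{\delta}{4N^2\sqrt\mu}=\frac{\sqrt\alpha}4,\qquad\|\eta f_{j_t}\|_A\le\sqrt\alpha.\tag{8}$$

Suppose that $k_t\le k_0$. We show that $\hat z$ does not cancel $\eta f_{j_t}$. Let $J$ be the set of indices $j$ such that
$$\mu A_{jj}<1/2\qquad\text{or}\qquad\mathbb E_t[(f_j^\top A\tilde\theta_z)^2]>Q/(\mu k_0).$$
The numbers $1-\mu A_{jj}$ are nonnegative and sum to $k_t$. The expectations above sum to at most $Q/\mu$. Thus $|J|\le3k_0$, and $\mathbb P_t(F,\ j_t\in J)\le120n^{-1/20}$ by (7).

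By (F1) and a union bound, with probability at least $1-2/n$, every $(f_j^\top A\tilde\theta_z)^2$ is at most $9\log n$ times its conditional expectation. So with probability at least $1/16$, event $F'$ occurs, $j=j_t\notin J$, and
$$(f_j^\top A\tilde\theta_z)^2\le\frac{9Q\log n}{\mu k_0}\le\frac{72\log n}{k_0}\|f_j\|_A^2\|\tilde\theta_z\|_A^2\le\frac14\|f_j\|_A^2\|\tilde\theta_z\|_A^2.$$
Then the squared $A$-distance from $\eta f_j$ to the line spanned by $\hat z$ is at least $\frac34\eta^2A_{jj}\ge3\alpha/8$. By (8), $\|z_t\|_A\ge(\sqrt{3/8}-1/4)\sqrt\alpha\ge\sqrt\alpha/3$. This proves (6) for $k_t\le k_0$.

**Step 4: Seeded directions are amplified.** Suppose that $k_t>k_0$, and let $\tau=n^{-1/5}$. The tail rows of $G\xi=\sum_\ell X_\ell\zeta_\ell$ read
$$(W+\lambda I)\xi_z+L\,\xi_{\rm head}=\sum_\ell z_\ell\zeta_\ell,$$
where $L$ is an $N\times7$ block of $V$. Take the span of the eigenvectors of $W$ with eigenvalues at most $\tau$, and intersect it with the orthogonal complement of the columns of $A^{1/2}L$. Let $\Pi$ be the orthogonal projection onto this subspace. Its codimension is at most $5/\tau+7\le k_0/2$. Multiplying the above rows by $\Pi A^{1/2}$ gives
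$$\Pi(W+\lambda I)A^{1/2}\xi_z=\Pi A^{1/2}\sum_\ell z_\ell\zeta_\ell.$$
The left side has norm at most $(\lambda+\tau)\|\xi_z\|_A$. Since $0\preceq WA\preceq I$, the right side has expected squared norm $\frac a4\operatorname{tr}(\Pi WA)\ge ak_t/8$. Hence $Q\ge ak_t/(8(\lambda+\tau)^2)$. Moreover, by (5),
$$\frac{M(\lambda+\tau)}{\sqrt a}\le4\varepsilon(\bar\kappa+2D\tau)\le\frac{12\varepsilon}D=\frac{12}{\sqrt n\log^2n}.$$
So on $F'$,
$$\|\hat z\|_A^2\ge\frac{\delta^4}{M^2}\cdot\frac Q4\ge\frac{k_t\log^4n}{4608\,n}\ge\frac{4k_t\log^3n}n.$$
Since $\alpha\le k_t\log^3n/n$, (8) yields $\|z_t\|_A\ge\frac34\sqrt{k_t\log^3n/n}$. This completes the proof of (6).

**Step 5: Counting quiet rounds.** Let $\Phi_t=\log\det(I+W_t/\mu)$, so that $\Phi_{t+1}-\Phi_t=\log(1+\|z_t\|_{A_t}^2)$. Each eigenvalue $s$ of $W_t/\mu$ is at most $5/\mu\le5nN^4$. Therefore,
$$\log(1+s)\le\frac s{1+s}\big(1+\log(1+s)\big)\le\frac{s}{1+s}\cdot5\log n.$$
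Summing over the eigenvalues gives $1+\Phi_t\le6\max\{k_t,k_0\}\log n\le n$.

The threshold in (6) is at most $1$, and $\log(1+s)\ge s/2$ on $[0,1]$. So on the event in (6),
$$\Phi_{t+1}-\Phi_t\ge(1+\Phi_t)\frac{\log^2n}{108n},$$
and $\log(1+\Phi_t)$ increases by at least $\log^2n/(216n)$. This quantity never decreases and stays in $[0,\log n]$. Hence the expected number of quiet rounds is at most $16\cdot216\,n/\log n\le n/8$. ∎

### A.5 Proof of Lemma 8

Let $s$ be the largest squared norm in the first claim. The norms used by the greedy design do not increase with $t$, so each listed arm had squared norm at least $s$ when it was chosen. By the matrix determinant lemma,
$$m\log(1+s)\le\log\det(I+nV_{m+1}/m)\le\gamma.$$
Since $m\ge2\gamma$, we get $s\le e^{\gamma/m}-1\le2\gamma/m\le1$. For $t>m$, we have $G_t\succeq V_{m+1}+(m/n)I$, and so $\phi_t,\psi_t\le1$.

Let $\Psi_t=\log\det(I+V_t/\lambda_t)$. In both schedules, $\lambda_t\ge(t-1)/n$ for $t\le n+1$, so $\Psi_t\le\gamma$. Also $\lambda_{t+1}\le(1+1/t)\lambda_t$. Since $\log(1+cs)\le c\log(1+s)$ for $c\ge1$ and $s\ge0$,
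$$\phi_t^2/2\le\log(1+\phi_t^2)=\log\det(I+V_{t+1}/\lambda_t)-\Psi_t\le(1+1/t)\Psi_{t+1}-\Psi_t.$$
The right side sums over $m<t\le n$ to at most $\gamma(1+\log n)\le2\gamma\log n$. ∎

### A.6 Proof of Lemma 9

Define the events
$$E_1=\{\|\bar\theta-\theta_*\|_G\le c_1\},\qquad E_2=\{|x_i^\top\xi|\le c_2\|x_i\|_{G^{-1}}\text{ for all }i\}.$$
The reward noise is $\frac12$-sub-Gaussian, $\Psi_t\le\gamma$, and $\gamma\ge\log(1+n)$. By (F4), with probability at least $1-n^{-2}$, we have $\|\bar\theta-\theta_*\|_G\le\sqrt{5\gamma}/2+\sqrt{\lambda_t}\le c_1$. So $\mathbb P(E_1)\ge1-n^{-2}$.

We also have $\mathbb P_t(E_2)\ge1-n^{-2}$. If $\iota=\log(Kn)$, this follows from (F1) and a union bound. If $\iota=\gamma$, we apply (F4), given the past, to the $\frac{\sqrt a}2$-sub-Gaussian variables $\zeta_\ell$. It gives $\|\xi\|_G\le\sqrt{5a\gamma}/2\le c_2$.

On $E_1\cap E_2$, the inequality $x_*^\top\tilde\theta\le X_t^\top\tilde\theta$ implies
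$$\Delta_t+x_*^\top\xi\le c_3\phi_t+c_1\psi_t.\tag{9}$$
Event $E_1$ is determined by the past, and $E_2$ is invariant under $\xi\mapsto-\xi$. So $x_*^\top\xi$ integrates to zero over $E_1\cap E_2$. Since $\Delta_t\le1$, we get (1).

By (F2) and symmetry, $E_2$ and $x_*^\top\xi\ge\sqrt a\,\sigma_t/4$ hold together with conditional probability at least $3/32-n^{-2}\ge1/16$. When they hold and $E_1$ occurs, (9) gives
$$a\sigma_t^2-32c_1^2\psi_t^2\le32c_3^2\phi_t^2.$$
The left side is determined by the past. So it is at most $512c_3^2\,\mathbb E_t[\phi_t^2]$ on $E_1$. Outside $E_1$, we use $\sigma_t\le1$. This proves (2). ∎

### A.7 Proof of Lemma 10

Since $V_{t+1}\succeq V_t$, we have $\psi_{t+1}^2\le x_*^\top(V_t+\lambda_{t+1}I)^{-1}x_*$. For each eigenvalue $s$ of $V_t$,
$$\frac{t+1}{s+(t+1)/n}-\frac t{s+t/n}=\frac s{(s+(t+1)/n)(s+t/n)}\le\frac s{(s+\lambda_t)^2}.$$
We multiply by the squared coordinate of $x_*$ along the corresponding eigenvector and sum. The right side becomes $\sigma_t^2$. ∎
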